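\documentclass{article}

\usepackage{amsthm,amsmath,amssymb}
\usepackage{enumerate}
\usepackage[hidelinks]{hyperref}
\usepackage[british]{babel}
\usepackage{geometry}
\newtheorem{myprop}{Proposition}
\newtheorem{mytheo}{Theorem}
\newtheorem{mylemma}{Lemma}
\newtheorem{mycorollary}{Corollary}

\begin{document}
\title{Uniqueness of the maximum likelihood estimator for truncated log-logistic distributions with exact, censored or grouped data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kreer, K{\i}z{\i}lers\"u, Guscott, Schmitz and Thomas found a criterion under which the likelihood of a left-truncated log-logistic sample attains its maximum, and left uniqueness open. It is proved here that the profile likelihood function of the shape parameter is strictly concave. When the criterion holds, the maximum likelihood equations therefore have exactly one solution. When it fails they have none, and the Pareto fit is the unique global maximum. The result extends to arbitrary right-censoring, to arbitrary grouping, and to all interval data satisfying a width condition whose constant is best possible. A necessary and sufficient criterion, again with uniqueness, is also obtained for exact samples truncated on both sides. Finally, the probability of the Pareto case is determined for large samples, uniformly in the parameters.
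\end{abstract}

\section{Preliminaries}

The log-logistic distribution with scale $\alpha>0$ and shape $\beta>0$ has the cumulative distribution function (cdf) $1/(1+(x/\alpha)^{-\beta})$. It is a standard model for incomes \cite{Fisk1961} and for survival times \cite{Gupta1999}. In both fields the values below a known threshold $x_L>0$ are often missing altogether. The remaining values then follow the left-truncated cdf
\begin{equation}
F_{LT}(x|\alpha,\beta;x_L)=\frac{x^{\beta}-x_L^{\beta}}{x^{\beta}+\alpha^{\beta}},\qquad x>x_L .
\label{eq:cdf}
\end{equation}
At $\alpha=0$ this becomes the Pareto cdf $1-(x/x_L)^{-\beta}$.

Without truncation, maximum likelihood estimation is well understood. For exact samples the estimator is unique \cite{Antle1970,Gupta1999}. For grouped samples the log-likelihood is concave in suitable parameters \cite{Burridge1981,Pratt1981}; see also Ref.~\cite{Zhou2007}. In those parameters truncation adds a convex term, and the maximum may escape to a limiting distribution. For the truncated normal distribution, which is an exponential family, this effect was analysed in Ref.~\cite{Castillo1994}.

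The closest earlier work is that of Kreer et al.\ \cite{Kreer2022}. For $x_L=1$ and exact observations $X_1,\dots,X_N$, not all equal, they define $\beta_0$ and $\beta_C$ by
\begin{equation}
\frac1{\beta_0}=\frac1N\sum_{i=1}^N\ln X_i,\qquad \frac1N\sum_{i=1}^N X_i^{-\beta_C}=\frac12 .
\label{eq:old}
\end{equation}
Their Theorem~1 gives a global maximum with $\alpha>0$ if $\beta_0>\beta_C$, and a \emph{local} maximum at the Pareto distribution with index $\beta_0$ otherwise. They observed uniqueness in simulations and report that they could not prove it. Their Corollary~1 also asserts that the likelihood equations have no solution for $\beta_0\le\beta_C$, but the argument given there is local and does not exclude critical points away from the boundary.

We settle both points, and we do so for censored and grouped samples as well as exact ones. For exact and right-censored data a change of parameters makes the log-likelihood concave. This is a parametric version of a device of Hunter and Lange \cite{Hunter2002}, who parametrise the proportional odds model by the logarithms of the increments of the odds. For grouped data that concavity is lost. Our main step is an inequality which bounds the curvature contributed by each observation by a multiple of its score (Lemma~\ref{lem:one}). Truncation on both sides needs a different idea, namely to use the two end values of the log-density as parameters.

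Section~\ref{sec:results} states the theorems. Section~\ref{sec:algo} describes the resulting algorithm and the frequency of the Pareto case, and Section~\ref{sec:appl} gives applications. The proofs are collected in Section~\ref{sec:proofs} and in an appendix. They do not rely on the results of Ref.~\cite{Kreer2022}.

\section{Mathematical results}\label{sec:results}

\subsection{Scaling and the form of the data}

Put $s=\ln(x/x_L)$ and, as in Ref.~\cite{Kreer2022}, $\lambda=(\alpha/x_L)^{\beta}$. On this scale the cdf (\ref{eq:cdf}) and its density are
\begin{equation}
F(s)=\frac{e^{\beta s}-1}{e^{\beta s}+\lambda},\qquad
f(s)=\frac{\beta(1+\lambda)e^{\beta s}}{(e^{\beta s}+\lambda)^2},\qquad s\ge0,
\label{eq:Ff}
\end{equation}
with $F(\infty)=1$. The parameter set is $\Theta=\{(\lambda,\beta):\lambda\ge0,\ \beta>0\}$. Its boundary line $\lambda=0$ is the Pareto family.

The $i$-th observation is recorded as an interval $[l_i,r_i]$ on the $s$-scale, of width $d_i=r_i-l_i$. We assume $0\le l_i\le r_i\le\infty$, with at least one endpoint in $(0,\infty)$. The observation is exact if $d_i=0$, left-censored if $l_i=0$, and right-censored if $r_i=\infty$. We use a separation condition and a width condition.
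\begin{enumerate}
\item[(S)] $\min_i r_i<\max_i l_i$.
\item[(W)] For all $i,j$ with $r_i<\infty$, either $d_i\le l_j$, or else $l_j\le l_i$ and $r_j\le r_i$.
\end{enumerate}
For exact data, (S) says that the observations are not all equal. Condition (W) holds for every sample from each of the following designs.
\begin{enumerate}[{(a)}]
\item \emph{Exact and right-censored observations, with arbitrary censoring times.} Every finite $d_i$ is zero.
\item \emph{Data grouped, wholly or partly, into arbitrary classes.} Here two different intervals satisfy $r_i\le l_j$ or $r_j\le l_i$. These two cases give the two alternatives in (W).
\item \emph{Life tables whose first class is the widest on the $s$-scale.} Failures are recorded by class on a grid $0=t_0<t_1<\cdots$ with $t_{k+1}-t_k\le t_1$, and withdrawals are right-censored at $t_1,t_2,\dots$. If $l_j\ge t_1$ the first alternative holds, and for the class $[0,t_1]$ the second does. Classes of equal length on the $x$-scale are an example.
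\end{enumerate}
It also holds for arbitrarily overlapping intervals, provided that no finite $d_i$ exceeds $\min_j l_j$.

\subsection{The maximum likelihood equations}

Up to a constant, the log-likelihood is the objective function
\begin{align}
\varphi(\lambda,\beta)&=\sum_{d_i=0}\ln f(l_i)+\sum_{d_i>0}\ln\left[F(r_i)-F(l_i)\right]\nonumber\\
&=\varphi_0(\beta)+\sum_{i=1}^N\ln\frac{1+\lambda}{(1+\lambda e^{-\beta l_i})(1+\lambda e^{-\beta r_i})}.
\label{eq:objective}
\end{align}
Here $\varphi_0$ is the Pareto log-likelihood. If $N_0$ observations are exact, then
\[
\varphi_0(\beta)=N_0\ln\beta+\sum_{0<d_i<\infty}\ln\left(1-e^{-\beta d_i}\right)-\beta\sum_{i=1}^N l_i .
\]
For exact data $\varphi$ is the objective function of Ref.~\cite{Kreer2022}. The maximum likelihood (ML) equations read
\begin{align}
(1+\lambda)\frac{\partial\varphi}{\partial\lambda}&=\sum_{i=1}^N\left[F(l_i)+F(r_i)-1\right]=0,
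\label{eq:lambda}\\
\frac{\partial\varphi}{\partial\beta}&=\varphi_0'(\beta)+\lambda\sum_{i=1}^N\left[\frac{l_i}{e^{\beta l_i}+\lambda}+\frac{r_i}{e^{\beta r_i}+\lambda}\right]=0,
\label{eq:beta}
\end{align}
where the last fraction is zero for $r_i=\infty$.

Under (S) some $r_i$ is finite and some $l_j$ is positive. Hence $\varphi_0''<0$, and $\varphi_0\to-\infty$ at both ends of $(0,\infty)$. Also, $N^{-1}\sum_i(e^{-\beta l_i}+e^{-\beta r_i})$ decreases strictly from a limit above $1$ to a limit below $1$. So there are unique positive numbers $\beta_0$ and $\beta_C$ with
\begin{equation}
\varphi_0'(\beta_0)=0,\qquad \frac1N\sum_{i=1}^N\left(e^{-\beta_C l_i}+e^{-\beta_C r_i}\right)=1 .
\label{eq:new}
\end{equation}
For exact data these are the numbers in Eq.~(\ref{eq:old}).

\subsection{The main theorems}

The first theorem locates all critical points and all local maxima.

\begin{mytheo}[Existence and uniqueness]\label{thm:main}
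Let the sample satisfy (S) and (W). Then $\varphi$ has exactly one local maximum point in $\Theta$, and this point is the global maximum.
\begin{enumerate}[{(1)}]
\item If $\beta_0>\beta_C$, Eqs.~(\ref{eq:lambda})--(\ref{eq:beta}) have exactly one solution $(\hat\lambda,\hat\beta)$ with $\hat\lambda>0$. It is the maximum point, the Hessian there is negative definite, and $\hat\beta>\beta_0$.
\item If $\beta_0\le\beta_C$, they have no solution with $\lambda>0$, and the maximum point is $(0,\beta_0)$.
\end{enumerate}
\end{mytheo}

In particular, the theorem covers every exact sample with two different values, which is the setting of Ref.~\cite{Kreer2022}. It follows from a stronger property of the profile likelihood function.

\begin{mytheo}[Concavity]\label{thm:profile}
Let the sample satisfy (S) and (W).
\begin{enumerate}[{(1)}]
\item For each $\beta>0$ the function $\varphi(\cdot,\beta)$ has a unique maximum point $\Lambda(\beta)$ in $[0,\infty)$. It is zero for $\beta\le\beta_C$. For $\beta>\beta_C$ it is positive and is the only root of Eq.~(\ref{eq:lambda}).
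\item The profile $\tilde\varphi(\beta)=\varphi(\Lambda(\beta),\beta)$ is continuously differentiable and strictly concave, with $\tilde\varphi'(\beta)=\frac{\partial\varphi}{\partial\beta}(\Lambda(\beta),\beta)$. It tends to $-\infty$ at both ends of $(0,\infty)$.
\item In design (a), $\varphi$ is even jointly strictly concave in $c=\ln[\beta/(1+\lambda)]$ and $\beta$. In these coordinates $\Theta$ is the convex set $e^c\le\beta$.
\end{enumerate}
\end{mytheo}

The next theorem shows that (S) is necessary and that the constant in (W) is best possible. It also shows that a common truncation point is needed.

\begin{mytheo}[Sharpness of the assumptions]\label{thm:sharp}
\leavevmode
\begin{enumerate}[{(1)}]
\item If (S) fails, $\varphi$ has no strict local maximum in $\Theta$.
\item Let $\varepsilon>0$, and replace $d_i\le l_j$ in (W) by $d_i\le(1+\varepsilon)l_j$. There is a sample which satisfies (S) and this weaker condition, for which $\beta_0<\beta_C$ and $(0,\beta_0)$ is a strict local maximum, but the global maximum is attained only with $\lambda>0$.
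\item There is an exact sample with two different truncation points, and common $\alpha$ and $\beta$, whose likelihood has a strict local maximum on the Pareto boundary that is not global.
\end{enumerate}
\end{mytheo}

Our last theorem adds a right-truncation point $x_R$. Let $T=\ln(x_R/x_L)\in(0,\infty)$, and let $\mathcal F_T$ be the set of the following probability densities on $[0,T]$:
\[
f_{\lambda,\beta}(s)\propto\frac{e^{\beta s}}{(e^{\beta s}+\lambda)^2}\quad(\lambda,\beta>0),
\qquad g_\gamma(s)\propto e^{-\gamma s}\quad(\gamma\in\mathbb R).
\]
The $g_\gamma$ are truncated power laws on the $x$-scale. They are the limits of $f_{\lambda,\beta}$ as $\lambda\to0$, $\lambda\to\infty$ or $\beta\to0$. For exact observations $s_1,\dots,s_N\in(0,T)$ with mean $\bar s$, the likelihood in the exponential family $(g_\gamma)$ is largest at the unique $\gamma_0$ for which $g_{\gamma_0}$ has mean $\bar s$. The criterion now takes the form
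\begin{equation}
\frac1N\sum_{i=1}^N e^{-\gamma_0s_i}<\frac{1+e^{-\gamma_0T}}2\quad\text{if }\gamma_0\ne0,
\qquad
\frac1N\sum_{i=1}^N s_i^2<\frac{T^2}3\quad\text{if }\gamma_0=0 .
\label{eq:double}
\end{equation}

\begin{mytheo}[Truncation on both sides]\label{thm:double}
Let $s_1,\dots,s_N\in(0,T)$ not all be equal, and put $\varphi_T(f)=\sum_i\ln f(s_i)$.
\begin{enumerate}[{(1)}]
\item The map $f\mapsto(\ln f(0),\ln f(T))$ is a bijection from $\mathcal F_T$ onto a closed convex subset of $\mathbb R^2$. In these coordinates $\varphi_T$ is strictly concave and attains its maximum.
\item If (\ref{eq:double}) holds, then $(\lambda,\beta)\mapsto\varphi_T(f_{\lambda,\beta})$ has exactly one critical point. It gives the unique maximum over $\mathcal F_T$.
\item If (\ref{eq:double}) fails, there is no critical point, and the unique maximum over $\mathcal F_T$ is at $g_{\gamma_0}$.
\end{enumerate}
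\end{mytheo}

\section{Algorithmic implementation and frequency of the Pareto case}\label{sec:algo}

\subsection{Computing the estimator}

For exact data, the reduction to one dimension is due to Ref.~\cite{Kreer2022}. By Theorem~\ref{thm:profile}, the following version of it converges to the global maximum for every sample satisfying (S) and (W).
\begin{enumerate}
\item Solve the two monotone equations (\ref{eq:new}). If $\beta_0\le\beta_C$, return $(0,\beta_0)$.
\item Otherwise double $\beta$, starting from $\beta_0$, until $\tilde\varphi'(\beta)<0$. To evaluate $\tilde\varphi'$, solve the monotone equation (\ref{eq:lambda}) for $\lambda$ and insert the root into $\partial\varphi/\partial\beta$.
\item Find the zero $\hat\beta$ of the decreasing function $\tilde\varphi'$ by bisection, and return $(\Lambda(\hat\beta),\hat\beta)$.
\end{enumerate}

\subsection{Probability that the ML equations have no solution}

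Ref.~\cite{Kreer2022} reports that samples without a solution are common in simulations. Theorem~\ref{thm:main} identifies this event exactly, which allows us to find its probability. Let $\Phi$ be the standard normal cdf.

\begin{myprop}\label{prop:prob}
For $N\ge2$ independent exact observations from (\ref{eq:Ff}), let $Q_N(\lambda)$ be the probability that the ML equations have no solution with $\hat\lambda>0$. Then $Q_N$ does not depend on $\beta$, it is non-increasing in $\lambda$, and
\[
\lim_{N\to\infty}\ \sup_{\lambda\ge0}\left|Q_N(\lambda)-\Phi\left(-\lambda\sqrt{N/12}\right)\right|=0 .
\]
\end{myprop}

Truncation removes the fraction $1/(1+\lambda)$ of the population. If this fraction is $90\%$ and $N=1000$, the approximating probability is still about $0.16$.

\section{Applications}\label{sec:appl}

\subsection{Survival times, incomes and several samples}

In the bladder cancer example of Ref.~\cite{Kreer2022}, nine censored remission times were removed before fitting. Design (a) allows such observations to be kept. Design (b) covers income tables with unequal brackets and an open top bracket.

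Since concavity is preserved by sums, samples can also be combined.

\begin{mycorollary}
Consider finitely many independent samples, each satisfying (S) and (W). Let each have its own truncation point and its own parameter $\lambda\ge0$, and let $\beta$ be common to all. Then the joint likelihood has a unique global maximum point.
\end{mycorollary}

Indeed, the joint profile is the sum of the individual profiles, so it is strictly concave and tends to $-\infty$ at both ends.

\subsection{Related distributions}

As a distribution for $s$, with $\lambda>-1$, Eq.~(\ref{eq:Ff}) is the extended exponential distribution of Marshall and Olkin \cite{Marshall1997}. For $-1<\lambda<0$ it is the exponential-geometric distribution \cite{Adamidis1998}. Lemmas~\ref{lem:fixed} and~\ref{lem:sum} below hold on this whole range. Under (S) and (W), the Marshall--Olkin likelihood therefore has at most one critical point, and any critical point is the global maximum.

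For $\lambda\ge0$ the same formula is the adoption time distribution of Bass \cite{Bass1969}, with innovation coefficient $\beta/(1+\lambda)$ and imitation coefficient $\lambda\beta/(1+\lambda)$. Theorem~\ref{thm:main} thus applies to its grouped likelihood \cite{Schmittlein1982} when the number of eventual adopters is known.

\subsection{Outlook}

Theorem~\ref{thm:double} is proved for exact observations only. We do not know whether uniqueness persists for arbitrarily grouped data truncated on both sides. Also, although the constant in (W) cannot be improved, we do not claim that (W) is necessary for a given sample to have a single maximum.

\section{Proofs}\label{sec:proofs}

Throughout we write
\begin{equation}
M(t)=t\coth t-1=\sum_{k=1}^{\infty}\frac{2t^2}{t^2+k^2\pi^2},\qquad t>0 .
\label{eq:M}
\end{equation}
The series shows that $M$ is increasing and that $0<M(t)\le t^2/3$.

\subsection{Proof of Theorems \ref{thm:main} and \ref{thm:profile}}

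In this subsection we allow all $\lambda>-1$, so that $c=\ln[\beta/(1+\lambda)]$ ranges over $\mathbb R$. For $0<s<\infty$ the odds are
\begin{equation}
A_s=\frac{F(s)}{1-F(s)}=e^{c+K_s(\beta)},\qquad K_s(\beta)=\ln\frac{e^{\beta s}-1}{\beta},
\label{eq:odds}
\end{equation}
and $A_0=0$. Let $\ell(c,\beta)$ denote $\varphi$ in the new coordinates. An observation $[l,r]$ of width $d$ contributes to $\ell$ the term
\begin{equation}
\begin{cases}
c+\beta l-2\ln(1+A_l), & d=0,\\
c+\beta l+K_d(\beta)-\ln(1+A_l)-\ln(1+A_r), & 0<d<\infty,\\
-\ln(1+A_l), & d=\infty .
\end{cases}
\label{eq:terms}
\end{equation}
Write $v_s=F(s)$. In all three cases the derivative of (\ref{eq:terms}) with respect to $c$ is the score
\[
u=1-v_l-v_r .
\]

The first lemma does not use (W).

\begin{mylemma}\label{lem:fixed}
Assume (S).
\begin{enumerate}[{(1)}]
\item We have $\partial_c^2\ell<0$, and for each $\beta>0$ the function $\partial_c\ell(\cdot,\beta)$ has exactly one zero $c(\beta)$. This zero is smooth in $\beta$, and $\Lambda^*(\beta)=\beta e^{-c(\beta)}-1$ has the same sign as $\beta-\beta_C$.
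\item The function $\psi(\beta)=\ell(c(\beta),\beta)=\max_c\ell(c,\beta)$ tends to $-\infty$ as $\beta\to\infty$.
\end{enumerate}
\end{mylemma}

{\em Proof:} (1) For $0<s<\infty$ we have $\partial_cv_s=v_s(1-v_s)>0$, so $\partial_c^2\ell<0$. As $c$ runs through $\mathbb R$, the sum of the scores decreases from $\#\{i:r_i<\infty\}>0$ to $-\#\{i:l_i>0\}<0$. Thus there is exactly one zero, and it is smooth by the implicit function theorem. At $c=\ln\beta$, that is at $\lambda=0$,
\[
\partial_c\ell=\sum_{i=1}^N\left(e^{-\beta l_i}+e^{-\beta r_i}-1\right).
\]
This has the sign of $\beta_C-\beta$. Hence so does $c(\beta)-\ln\beta$, which gives the sign of $\Lambda^*$.

(2) We have $v_r-v_l\le v_r(1-v_l)$ and
\begin{equation}
f(s)=v_s(1-v_s)\frac{\beta}{1-e^{-\beta s}}\le v_s(1-v_s)\left(\beta+\frac1s\right).
\label{eq:fv}
\end{equation}
So each factor of the likelihood is at most $C(1+\beta)v_r(1-v_l)$, where $C$ depends only on the sample. By (S) there are $i\neq j$ with $r_i<l_j$, and for these
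\[
v_{r_i}(1-v_{l_j})\le\frac{A_{r_i}}{A_{l_j}}=\frac{e^{\beta r_i}-1}{e^{\beta l_j}-1}\le e^{-\beta(l_j-r_i)} .
\]
Therefore $\ell(c,\beta)\le N\ln[C(1+\beta)]-\beta(l_j-r_i)$ for all $c$. $\blacksquare$

\medskip
To control the curvature in $\beta$, put $m_s=K_s'(\beta)$ and $V_s=K_s''(\beta)$, with $m_0=V_0=0$.

\begin{mylemma}\label{lem:mV}
For $\beta>0$ and $0\le s<s'<\infty$,
\[
m_{s'}-m_s\ge\frac{s'-s}2,\qquad 0<V_{s'}-V_s\le\frac{s'^2-s^2}{12}.
\]
\end{mylemma}

{\em Proof:} With $t=\beta s/2$, differentiation gives
\[
m_s=\frac s2+\frac{M(t)}\beta,\qquad
V_s=\frac1{\beta^2}\left(1-\frac{t^2}{\sinh^2t}\right),\qquad
\frac{\partial V_s}{\partial s}=\frac{t\,M(t)}{\beta\sinh^2t}.
\]
Both $m_s$ and $V_s$ tend to zero with $s$. The first claim holds because $M$ is increasing. The second follows from $0<\partial V_s/\partial s\le t/(3\beta)=s/6$. $\blacksquare$

\medskip
The convex term $K_d$ prevents the second line of (\ref{eq:terms}) from being concave. The next lemma is our substitute for concavity.

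\begin{mylemma}\label{lem:one}
Fix $(c,\beta)$, a number $\theta\in\mathbb R$, and an observation $[l,r]$ with width $d$ and score $u$. Let $H$ be the second derivative of (\ref{eq:terms}) at $(c,\beta)$ in the direction $(\theta,1)$. Then
\[
H\le uV_d\quad\text{if }u\ge0,\qquad H\le uV_l\quad\text{if }u\le0 .
\]
The inequality is strict if $0<l\le r<\infty$. For an observation $[0,s]$ or $[s,\infty]$ it is strict unless $\theta=-m_s$.
\end{mylemma}

{\em Proof:} By (\ref{eq:odds}), the second derivative of $\ln(1+A_s)$ in this direction is $v_sV_s+B_s$, where
\[
B_s=v_s(1-v_s)(\theta+m_s)^2\ge0 .
\]

{\bf Case I:} $r=\infty$. Here $u=-v_l<0$ and $H=uV_l-B_l$.

{\bf Case II:} $l=0$. Here $d=r$, $u=1-v_r>0$ and $H=uV_d-B_r$.

{\bf Case III:} $d=0$. Here $H\le-2v_lV_l$. This is strictly less than both $uV_d=0$ and $uV_l=(1-2v_l)V_l$.

{\bf Case IV:} $0<l<r<\infty$. Here
\[
H=V_d-v_lV_l-v_rV_r-B_l-B_r .
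\]
Put $p=\min\{v_l,1-v_r\}$. Thus $p=v_l$ if $u\ge0$, and $p=1-v_r$ if $u\le0$. The difference $H-uV_d$ in the first case, and the difference $H-uV_l$ in the second, are both equal to
\[
p(V_d-V_l)-v_r(V_r-V_d)-B_l-B_r .
\]
Since $d<r$, we have $v_r(V_r-V_d)>0$. It is therefore enough to show
\begin{equation}
p(V_d-V_l)\le B_l+B_r .
\label{eq:goal}
\end{equation}
For $d\le l$ this is clear, so let $\xi=l/d<1$. We have $p\le v_l<v_r\le1-p$. Hence, by Lemma~\ref{lem:mV},
\begin{equation}
B_l+B_r\ge p(1-p)\frac{(m_r-m_l)^2}2\ge p(1-p)\frac{d^2}8 .
\label{eq:B}
\end{equation}
The same bounds on $v_l$ and $v_r$ give
\[
\left(\frac{p}{1-p}\right)^2\le\frac{A_l}{A_r}=\frac{e^{\beta l}-1}{e^{\beta r}-1}\le\frac lr=\frac{\xi}{1+\xi},
\]
so that $1/(1-p)\le1+\sqrt{\xi/(1+\xi)}$. Using Lemma~\ref{lem:mV} once more, we obtain
\begin{align*}
\frac{V_d-V_l}{1-p}&\le\frac{d^2}{12}(1-\xi^2)\left(1+\sqrt{\frac{\xi}{1+\xi}}\right)\\
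&=\frac{d^2}{12}\left(1-\xi^2+\sqrt{\xi(1-\xi)(1-\xi^2)}\right)\le\frac{d^2}{12}\cdot\frac32=\frac{d^2}8 .
\end{align*}
Together with (\ref{eq:B}) this proves (\ref{eq:goal}). $\blacksquare$

\medskip
Condition (W) lets us replace the factors $V_d$ and $V_l$ by one factor for the whole sample.

\begin{mylemma}\label{lem:sum}
Assume (S) and (W). For every $\beta>0$ the Hessian of $\ell$ at $(c(\beta),\beta)$ is negative definite, and $\psi''(\beta)<0$.
\end{mylemma}

{\em Proof:} Fix $\theta\in\mathbb R$, and let $u_i$ and $H_i$ be the quantities of Lemma~\ref{lem:one} for the $i$-th observation at $(c(\beta),\beta)$. Then $\sum_iu_i=0$. Put
\[
\delta=\max\{d_i:u_i>0\},
\]
with $\delta=0$ if no score is positive. This is finite, because $u_i>0$ forces $r_i<\infty$.

Suppose that $u_i>0>u_j$. The inequalities $l_j\le l_i$ and $r_j\le r_i$ cannot both hold, since they would give $u_j\ge u_i$. So (W) yields $d_i\le l_j$. Consequently $\delta\le l_j$ whenever $u_j<0$. As $V_s$ increases with $s$, Lemma~\ref{lem:one} now gives $H_i\le u_iV_\delta$ for every $i$, whatever the sign of $u_i$. Thus
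\[
\sum_{i=1}^NH_i\le V_\delta\sum_{i=1}^Nu_i=0 .
\]

To see that the inequality is strict, take $i,j$ with $r_i<l_j$. If one of these two observations has both endpoints in $(0,\infty)$, its inequality is strict. Otherwise they are $[0,r_i]$ and $[l_j,\infty]$. Since $m_{r_i}\ne m_{l_j}$, at least one of their inequalities is again strict.

The Hessian form is therefore negative in every direction $(\theta,1)$. It is negative in the direction $(1,0)$ by Lemma~\ref{lem:fixed}. Finally, since $\partial_c\ell=0$ at $(c(\beta),\beta)$, the number $\psi''(\beta)$ is the value of this form at $(c'(\beta),1)$. $\blacksquare$

\medskip
{\bf Proof of Theorem \ref{thm:profile}:}

(1) By Lemma~\ref{lem:fixed}, $\partial\varphi/\partial\lambda$ is positive for $-1<\lambda<\Lambda^*(\beta)$ and negative for $\lambda>\Lambda^*(\beta)$. So $\Lambda=\max\{\Lambda^*,0\}$, and the claim follows from the sign of $\Lambda^*$.

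(2) By (1), $\tilde\varphi=\varphi_0$ on $(0,\beta_C]$ and $\tilde\varphi=\psi$ on $[\beta_C,\infty)$. The chain rule gives $\psi'(\beta)=\frac{\partial\varphi}{\partial\beta}(\Lambda^*(\beta),\beta)$. Since $\Lambda^*(\beta_C)=0$, the one-sided derivatives agree at $\beta_C$, and
\begin{equation}
\tilde\varphi'(\beta_C)=\varphi_0'(\beta_C).
\label{eq:join}
\end{equation}
Both $\varphi_0''$ and $\psi''$ are negative, so $\tilde\varphi'$ is continuous and strictly decreasing. The limit at $0$ is that of $\varphi_0$, and the limit at $\infty$ is given by Lemma~\ref{lem:fixed}(2).

(3) In Cases I and III of Lemma~\ref{lem:one} we have $H<0$ at every point and for every $\theta$. Together with $\partial_c^2\ell<0$, this shows that the Hessian of $\ell$ is negative definite everywhere. $\blacksquare$

\medskip
{\bf Proof of Theorem \ref{thm:main}:}

By Theorem~\ref{thm:profile}, $\tilde\varphi'$ has exactly one zero $\hat\beta$, and $(\Lambda(\hat\beta),\hat\beta)$ is the unique global maximum point. A point with $\lambda>0$ solves the ML equations if and only if $\beta>\beta_C$, $\lambda=\Lambda(\beta)$ and $\beta=\hat\beta$.

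If $\beta_0>\beta_C$, then $\tilde\varphi'(\beta_C)>0$ by (\ref{eq:join}). Thus $\hat\beta>\beta_C$, and there is exactly one solution. Its Hessian is negative definite by Lemma~\ref{lem:sum}, because at a critical point this property does not depend on the coordinates. Eq.~(\ref{eq:beta}) gives $\varphi_0'(\hat\beta)<0$, so $\hat\beta>\beta_0$.

If $\beta_0\le\beta_C$, then $\tilde\varphi'(\beta_0)=\varphi_0'(\beta_0)=0$. Thus $\hat\beta=\beta_0$ and $\Lambda(\hat\beta)=0$, and there is no solution with $\lambda>0$.

It remains to exclude other local maxima. A local maximum with $\lambda>0$ solves the ML equations. One with $\lambda=0$ must have $\beta=\beta_0$ and $\frac{\partial\varphi}{\partial\lambda}(0,\beta_0)\le0$, which means $\beta_0\le\beta_C$. In either case it is the point already found. $\blacksquare$

\subsection{Proof of Theorem \ref{thm:sharp}}

(1) All $l_i$ are finite and all $r_i$ are positive. So if (S) fails, some $s_*\in(0,\infty)$ lies in every $[l_i,r_i]$. Start from any point of $\Theta$ and increase $\beta$ while keeping $A_{s_*}$ fixed. Then $1+\lambda=(e^{\beta s_*}-1)/A_{s_*}$ increases, so the path stays in $\Theta$.

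Along this path $\ln A_s$ has derivative $m_s-m_{s_*}$, which has the sign of $s-s_*$. Hence no probability $F(r_i)-F(l_i)$ decreases. Exact observations equal $s_*$, and $f(s_*)$ increases by the identity in (\ref{eq:fv}). So $\varphi$ is non-decreasing along the path, and the starting point is not a strict local maximum.

\medskip
(2) Fix an integer $k\ge1/\varepsilon$ and put $D=k+1$. For a small $s_0>0$ let $d=1+1/k-5s_0$. The sample consists of one exact observation $s_0$, of $k$ copies of $[s_0,s_0+d]$, and of $n$ copies of $[1,\infty]$. It satisfies (S). Since $d\le1+\varepsilon$, it also satisfies the weakened form of (W).

We first choose $s_0$. Consider
\[
P(\beta)=kK_d(\beta)+Ds_0\beta-DK_1(\beta).
\]
This extends smoothly to $\beta=0$, because $K_s(\beta)=\ln s+\beta s/2+\beta^2s^2/24+O(\beta^4)$. For $s_0=0$ we have $P'(0)=0$ and $P''(0)=D/(12k)>0$, so $P(\beta_1)>P(0)$ for some $\beta_1>0$. Fix $s_0\in(0,1/5)$ so small that this inequality persists. Then
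\[
P'(0)=\frac{kd-D}2+Ds_0=\left(1-\frac{3k}2\right)s_0<0 .
\]

Now let $n\to\infty$. The equation for $\beta_0$ is
\[
(n+Ds_0)\beta_0=1+\frac{k\beta_0d}{e^{\beta_0d}-1}.
\]
Its right-hand side is at most $D$. Hence $\beta_0\to0$ and $n\beta_0=D-(kd/2+Ds_0)\beta_0+O(\beta_0^2)$. From (\ref{eq:lambda}) we get
\[
\frac{\partial\varphi}{\partial\lambda}(0,\beta_0)
=n\beta_0\left(1-\frac{\beta_0}2\right)-D+(kd+2Ds_0)\beta_0+O(\beta_0^2)
=P'(0)\beta_0+O(\beta_0^2).
\]
For large $n$ this is negative. So $\beta_0<\beta_C$, and $(0,\beta_0)$ is a strict local maximum. Its value is
\[
\varphi_0(\beta_0)=D\ln(D/n)-D+P(0)+o(1).
\]
On the other hand, take $\beta=\beta_1$ and $c=\ln(D/n)-K_1(\beta_1)$. For large $n$ this point has $\lambda>0$, and by (\ref{eq:terms})
\[
\ell(c,\beta_1)=D\ln(D/n)-D+P(\beta_1)+o(1).
\]
This exceeds $\varphi_0(\beta_0)$ for large $n$. A global maximum exists, because by Lemma~\ref{lem:fixed} the profile is continuous and tends to $-\infty$ at both ends even without (W). It cannot lie on the line $\lambda=0$.

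\medskip
(3) Take one observation $X=e^{1/2}$ truncated at $1$, and $50$ observations $X=e^6$ truncated at $e^5$. Put $\lambda=\alpha^\beta$. Up to a constant, an observation $e^s$ truncated at $e^t$ contributes
\[
\ln\beta-\beta(s-t)+\ln(1+\lambda e^{-\beta t})-2\ln(1+\lambda e^{-\beta s})
\]
to the log-likelihood. At $\lambda=0$ the sum is $51\ln\beta-50.5\,\beta$. It is largest at $\beta_0=102/101$, where its value is below $-50$. The $\lambda$-derivative at $(0,\beta_0)$ is
\[
1-2e^{-\beta_0/2}+50e^{-5\beta_0}\left(1-2e^{-\beta_0}\right)<-0.2+0.34\cdot0.28<0 .
\]
So this point is a strict local maximum.

With $z=\beta s-\ln\lambda$, each contribution is at least its untruncated counterpart $\ln[\beta e^z/(1+e^z)^2]$, and hence at least $\ln(\beta/4)-|z|$. At $(\lambda,\beta)=(e^{12},2)$ the sum is therefore at least $-51\ln2-11>-47$. $\blacksquare$

\subsection{Proof of Theorem \ref{thm:double}}

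For $b\ge0$ put $\sigma_s=\sinh(bs)/b$, with $\sigma_s=s$ at $b=0$. The function $\tau(b)=\ln\sigma_T$ is an increasing bijection from $[0,\infty)$ onto $[\ln T,\infty)$. We may therefore regard $h_s=\ln(\sigma_s/\sigma_T)$ as a function of $\tau$.

\begin{mylemma}\label{lem:h}
For $0<s<T$ the function $h_s(\tau)$ is strictly convex on $[\ln T,\infty)$.
\end{mylemma}

{\em Proof:} Since $b\,\partial_b\ln\sigma_s=M(bs)$, we have $h_s'(\tau)=M(bs)/M(bT)-1$ for $b>0$. Put $E(t)=tM'(t)/M(t)$. Then
\[
b\,\frac{\partial}{\partial b}\ln\frac{M(bs)}{M(bT)}=E(bs)-E(bT).
\]
This is positive, because $E$ is strictly decreasing (Appendix~\ref{sec:E}). So $h_s'$ is strictly increasing, and $h_s$ is continuous at $\ln T$. $\blacksquare$

\medskip
{\bf Step 1: the coordinates.} For $f\in\mathcal F_T$ write $y=f^{-1/2}$, $a_0=\ln y(0)$ and $a_1=\ln y(T)$. Up to the factor $-2$, these are the coordinates in the theorem. For $f_{\lambda,\beta}$ we have $y\propto e^{bs}+\lambda e^{-bs}$ with $b=\beta/2$. For $g_\gamma$ we have $y\propto e^{\gamma s/2}$, and we put $b=|\gamma|/2$. In both cases $y''=b^2y$, so
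\begin{equation}
y(s)=\frac{e^{a_0}\sigma_{T-s}+e^{a_1}\sigma_s}{\sigma_T}.
\label{eq:y}
\end{equation}
The Wronskian of $y$ and $\sigma_s$ is constant, which gives $(\sigma_s/y)'=y(0)/y^2$. Thus $\int_0^Ty^{-2}\,ds=\sigma_Te^{-a_0-a_1}$, and the normalisation of $f$ reads
\begin{equation}
a_0+a_1=\tau(b).
\label{eq:norm}
\end{equation}

For $f_{\lambda,\beta}$ we have $a_1-a_0=\ln[(e^{bT}+\lambda e^{-bT})/(1+\lambda)]$. As $\lambda$ runs through $(0,\infty)$, this decreases from $bT$ to $-bT$ with non-zero derivative. For $g_\gamma$ we have $a_1-a_0=\gamma T/2=\pm bT$. So $\mathcal F_T$ is mapped bijectively onto
\[
\Omega=\left\{(a_0,a_1):\ a_0+a_1\ge\ln T+\ln\frac{\sinh(a_1-a_0)}{a_1-a_0}\right\}.
\]
The $g_\gamma$ form the boundary, and $(\lambda,\beta)\mapsto(a_0,a_1)$ is a diffeomorphism onto the interior. The set $\Omega$ is closed. It is convex, because $\ln(\sinh t/t)$ has second derivative $t^{-2}-\sinh^{-2}t>0$.

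\medskip
{\bf Step 2: concavity.} By (\ref{eq:y}) and (\ref{eq:norm}), for $0<s<T$,
\[
\ln y(s)=\ln\left(e^{\,a_0+h_{T-s}(a_0+a_1)}+e^{\,a_1+h_s(a_0+a_1)}\right).
\]
The function $\ln(e^{z_0}+e^{z_1})$ is convex, and strictly increasing in each argument. Consider a segment in $\Omega$. If $a_0+a_1$ varies along it, both exponents are strictly convex by Lemma~\ref{lem:h}. If $a_0+a_1$ is constant, both exponents are affine and their difference is not constant. In either case $\ln y(s)$ is strictly convex along the segment. Hence $\varphi_T=-2\sum_i\ln y(s_i)$ is strictly concave.

\medskip
{\bf Step 3: existence.} For $0<s\le s'<T$, Eqs.~(\ref{eq:y}) and (\ref{eq:norm}) give
\[
y(s)y(s')\ge\frac{\sigma_{T-s}\,\sigma_{s'}}{\sigma_T}\sim\frac{e^{b(s'-s)}}{2b}\qquad(b\to\infty).
\]
Number the observations so that $s_1<s_2$. Apply the bound to the pair $(s_1,s_2)$, and to $(s_i,s_i)$ for $i\ge3$. This yields
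\[
\varphi_T\le N\ln b-2b(s_2-s_1)+O(1)\longrightarrow-\infty\qquad(b\to\infty),
\]
uniformly in $a_1-a_0$. Each part $\{b\le b_1\}$ of $\Omega$ is compact, so the maximum is attained. This proves (1). By strict concavity the maximum point is unique, and any interior critical point coincides with it.

\medskip
{\bf Step 4: the criterion.} It remains to decide whether the maximum is at $g_{\gamma_0}$, the best point of the boundary. We use the coordinates $\gamma=2(a_1-a_0)/T$ and $\mu=b^2-\gamma^2/4$. In them $\Omega=\{\mu\ge0\}$, and the point $(\gamma,0)$ is $g_\gamma$. Now $\sigma_s$ is an entire function of $b^2$, and $d\tau/d(b^2)>0$ for $b^2\ge0$. So these are smooth coordinates near every boundary point, including $\gamma=0$, and $y$ depends smoothly on them.

Let $\chi=y'/y$. Since $y''=b^2y$, the quantity $J=b^2y^2-y'^2$ does not depend on $s$, and
\[
\chi'=b^2-\chi^2=Jf .
\]
We integrate the second equality over $[0,T]$. As $\int_0^T\chi\,ds=\gamma T/2$, the result is
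\[
J=\mu T-\int_0^T\left(\chi-\frac\gamma2\right)^2ds .
\]
At $\mu=0$ we have $\chi\equiv\gamma/2$. There, consequently, $J=0$ and $\partial J/\partial\mu=T$.

Let $\zeta(s)=\partial\ln f(s)/\partial\mu$ at $(\gamma_0,0)$. Differentiating $(\ln f)''=-2Jf$ and $\int_0^Tf\,ds=1$ with respect to $\mu$ gives
\[
\zeta''=-2Tg_{\gamma_0},\qquad\int_0^T\zeta\,g_{\gamma_0}\,ds=0 .
\]
Choose $\Gamma$ with $\Gamma''=g_{\gamma_0}$. Then $\zeta+2T\Gamma$ is affine in $s$. By the definition of $\gamma_0$, its sample mean equals its mean under $g_{\gamma_0}$. Hence
\begin{equation}
\frac1N\frac{\partial\varphi_T}{\partial\mu}(\gamma_0,0)=2T\left(\int_0^T\Gamma g_{\gamma_0}\,ds-\frac1N\sum_{i=1}^N\Gamma(s_i)\right).
\label{eq:dmu}
\end{equation}
For $\gamma_0\ne0$ we take for $\Gamma$ a positive multiple of $e^{-\gamma_0s}$, and for $\gamma_0=0$ a positive multiple of $s^2$. Under $g_{\gamma_0}$ these two functions have the means $(1+e^{-\gamma_0T})/2$ and $T^2/3$ respectively. So (\ref{eq:dmu}) is positive exactly when (\ref{eq:double}) holds.

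If (\ref{eq:dmu}) is positive, the maximum is not on the boundary, and (2) follows. Suppose that it is not positive. At $(\gamma_0,0)$ we also have $\partial\varphi_T/\partial\gamma=0$. Along any segment of $\Omega$ that starts at this point, $\mu$ has a non-negative initial derivative, so $\varphi_T$ has a non-positive one. By concavity the maximum is at $g_{\gamma_0}$, and (3) follows. $\blacksquare$

\subsection{Proof of Proposition \ref{prop:prob}}

By Theorem~\ref{thm:main}, $Q_N(\lambda)$ is the probability that $\beta_0\le\beta_C$, that is, that
\[
R_N=\frac1N\sum_{i=1}^Ne^{-s_i/\bar s}\ge\frac12 .
\]
The statistic $R_N$ is scale invariant, so we may take $\beta=1$. Inverting (\ref{eq:Ff}), we can write $s_i=G_\lambda(Z_i)$, where the $Z_i$ are independent standard exponential variables and
\[
G_\lambda(z)=\ln\left[1+(1+\lambda)(e^z-1)\right]=z+\ln\left[1+\lambda(1-e^{-z})\right].
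\]

Monotonicity follows from a classical majorisation argument (cf.\ Ref.~\cite{MOP1967}). For $\lambda'>\lambda$ we have $G_{\lambda'}=G_\nu\circ G_\lambda$ with $\nu=(\lambda'-\lambda)/(1+\lambda)>0$. The function $G_\nu$ is increasing and concave, and it vanishes at $0$. Let $w_i$ and $w_i'$ be the values $s_i/\bar s$ for $\lambda$ and for $\lambda'$, in increasing order. Then $w_i'/w_i$ is non-increasing in $i$. So the differences $w_i-w_i'$, which sum to zero, are first non-positive and then non-negative. Since $-e^{-w_i'}$ is non-decreasing in $i$, convexity gives
\[
\sum_{i=1}^N\left(e^{-w_i}-e^{-w_i'}\right)\ge-\sum_{i=1}^Ne^{-w_i'}(w_i-w_i')\ge0 .
\]
Thus $R_N$, and with it $Q_N$, is non-increasing in $\lambda$.

Now let $\lambda=h/\sqrt N$ with $h\ge0$ fixed. Uniformly in $i$ we have $s_i=Z_i+\lambda(1-e^{-Z_i})+O(1/N)$, so $\bar s=1+O_P(N^{-1/2})$. The second derivative of $e^{-s/\rho}$ with respect to $\rho$ is bounded for $s\ge0$ and $\rho$ near $1$. Also $N^{-1}\sum_is_ie^{-s_i}\to1/4$ in probability. Taylor's formula therefore gives
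\[
R_N=\frac1N\sum_{i=1}^Ne^{-s_i}+\frac{\bar s-1}4+o_P(N^{-1/2}).
\]
We insert the expansion of $s_i$ and use $\mathbb E[(1/4-e^{-Z_1})(1-e^{-Z_1})]=-1/24$ to obtain
\[
\sqrt N\left(R_N-\frac12\right)=\frac1{\sqrt N}\sum_{i=1}^N\left(e^{-Z_i}+\frac{Z_i}4-\frac34\right)-\frac h{24}+o_P(1).
\]
The summands have mean zero and variance $1/12+1/16-1/8=1/48$. By the central limit theorem, $Q_N(h/\sqrt N)\to\Phi(-h/\sqrt{12})$. The functions on the left are non-negative and non-increasing in $h$, and the limit is continuous and vanishes at infinity. The convergence is therefore uniform in $h\ge0$. $\blacksquare$

\appendix
\section{Monotonicity of the function $E$ in Lemma \ref{lem:h}}\label{sec:E}

We show that $E(t)=tM'(t)/M(t)$ is strictly decreasing on $(0,\infty)$. First, $E>1$, because $(M/t)'=t^{-2}-\sinh^{-2}t>0$. Next, differentiation of (\ref{eq:M}) gives $tM'=t^2-M-M^2$, so that $E=t^2/M-1-M$. Let a dot denote $t\,d/dt$. Then $\dot M=ME$, and
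\begin{align*}
\dot E&=\frac{t^2}M(2-E)-ME=(E+1)(2-E)+2M(1-E),\\
\ddot E&=(1-2E-2M)\dot E+2ME(1-E).
\end{align*}
Near zero we have $E=2-2t^2/15+O(t^4)$, so $\dot E<0$ for small $t>0$. At a first positive zero of $\dot E$ we would have $\ddot E\ge0$. But at any such zero $\ddot E=2ME(1-E)<0$. Hence $\dot E<0$ throughout. $\blacksquare$

\end{document}
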